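# Audience as Currency: Truthful Content Prompting without Payments or Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system (RS) can improve its corpus by *prompting*: it asks a provider for particular content and promises an audience in return. Existing prompting policies are computed from full knowledge of the providers, who are assumed not to manipulate them. We show that prompting remains effective without either assumption. Providers in our model are strategic, with private skills and arbitrary private production costs. The RS has no prior over this information and can pay only in audience. Our contributions are: (i) a joint prompting policy under which truthful reporting and compliance form a dominant strategy, and whose expected user welfare is at least $1/(2+3\ln 2)>0.245$ of the first-best surplus on every instance; (ii) an extension that reaches a stable state when providers misjudge their own skills; (iii) a polynomial-time policy, truthful in expectation when prompts are binding, that obtains more than $0.089$ of the surplus of the best adaptive planner under stochastic skills; and (iv) impossibility results for stronger benchmarks.

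## 1 Introduction

The value of a recommender system (RS) depends on content that independent providers choose to create. Providers see little of the market, so much demand can go unserved. Prasad, Mladenov and Boutilier (2023) proposed *content prompts* as a remedy. The RS suggests a content point to a provider and commits an audience to it, and a joint policy coordinates these commitments across providers and time.

The information asymmetry also runs in the other direction. The RS knows what users want, but not what each provider can make or what making it costs. A provider that understands the policy may hide a skill or exaggerate a cost to obtain a better prompt. Prasad et al. assume a fully informed RS and non-strategic providers. They single out private skills and incentives as an open problem of particular interest, and ask for policies that scale beyond their mixed integer program.

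With money, the incentive problem would be solved by the Vickrey–Clarke–Groves (VCG) mechanism. Audience behaves differently. It can be given to only one provider at a time, and its worth depends on the content shown. Moreover, a provider's reward equals the utility it generates, so *user welfare is the total amount paid*. Competition lowers VCG payments, and here that harms users.

In this work, we show that audience alone suffices, up to a constant factor. Our policy runs VCG on a random *committee* of providers. It then offers the unused audience to everyone else, subject to a quality bar that the committee sets for each user. The analysis rests on a dichotomy. If enlarging the committee substantially improves its optimum, then its members have large marginal contributions and VCG pays well. Otherwise, two disjoint committees serve users at nearly the same levels, up to an error that VCG payments cover. The bars set by one committee are then well calibrated for the other. No large-market or distributional assumption is needed.

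Sec. 2 reviews related work and Sec. 3 gives the model. Sec. 4 presents the committee policy and extends it to mistaken skill beliefs. Sec. 5 gives the polynomial-time policy, and Sec. 6 examines the benchmark. Proofs appear in the appendices.

## 2 Related Work

We build on the prompting model of Prasad et al. (2023); Boutilier, Mladenov and Tennenholtz (2023) discuss the wider mechanism design agenda. Most work on strategic providers studies equilibria of a game induced by a matching or reward rule (Ben-Porat and Tennenholtz 2018; Hron et al. 2022). Constant price-of-anarchy bounds are known for such games (Vetta 2002; Yao et al. 2023). They require providers to know or learn how to respond to the market. Our providers need no information about users or competitors.

Exposure has been used as an incentive since at least Ghosh and McAfee (2011). The closest model is that of Chen, Li and Preuss (2026), who characterize the revenue-optimal allocation of attention. They assume a continuum of creators, each tied to one category, with a scalar private ability drawn from a known distribution. We allow any finite population, choice among content, arbitrary cost functions and no prior.

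Without money, Dughmi and Ghosh (2010) and Fotakis, Krysta and Ventre (2013) obtain truthful approximations when agents can hide options but cannot overstate the value they receive. Production costs, which cannot be verified, are absent from those models. Private costs are central to procurement (Deng et al. 2024; Neogi, Pashkovich and Swamy 2025) and compensation design (Anagnostides et al. 2026), where sellers are paid in money. To our knowledge, ours is the first prior-free, dominant-strategy constant approximation for providers with multi-dimensional private costs who are paid only in audience.

Several of our tools are standard. VCG is due to Vickrey (1961), Clarke (1971) and Groves (1973). Withholding resources in place of charging money appears in Hartline and Roughgarden (2008) and Cole, Gkatzelis and Goel (2013). Our bars adapt the half-value prices of Feldman, Gravin and Lucier (2015). Learning prices from sampled agents follows Dobzinski, Nisan and Schapira (2006) and Dütting et al. (2024), and Neogi et al. also combine sampling with VCG. Sec. 5 applies VCG to a concave relaxation, as in Dughmi, Roughgarden and Yan (2011). The new step is to bound the error of the sampled, user-specific bars by the VCG payments of random committees.

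## 3 Problem Formulation

### 3.1 Providers, Users and Rewards

**Content and Paths:** There is a set $\mathcal K$ of $K$ providers, a finite set of users, and $T$ stages. A *slot* $i=(q,t)$ is user $q$ at stage $t$. An *item* $(j,s)$ consists of a content point $j$ and a quality $s$, both from finite sets. Each item has a known, non-negative utility for each slot, for example $s\,\sigma(q,j)$ for an affinity function $\sigma$. Utilities may vary over time.

At each stage, a provider releases one item or stays idle. A *path* $\pi$ is a sequence of $T$ such choices. We write $v_i(\pi)$ for the utility to slot $i$ of the item that $\pi$ releases at that slot's stage, with $v_i(\pi)=0$ if it is idle. The RS observes released items before matching them.

**Skills and Costs:** Provider $k$ has a private cost $c_k(\pi)\in[0,\infty]$ for each path. The always-idle path costs zero. Infinite costs express limits on skill, and dependence on the whole path allows switching costs and learning by doing. By adding a provider that can only idle, we may assume $K=2h$ is even.

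**Matchings and Welfare:** A matching gives provider $k$ a *share* $\mu(i,k)\ge0$ of slot $i$, with $\sum_k\mu(i,k)\le1$. Unassigned shares go to default content, whose utility we count as zero. A provider following $\pi_k$ earns *reward*
$$R_k=\sum_i\mu(i,k)\,v_i(\pi_k)$$
and *payoff* $R_k-c_k(\pi_k)$. *User welfare* is $W=\sum_kR_k$.

### 3.2 Prompts and Objective

**Prompting Policies:** Providers report their cost functions. The RS then prompts each with a path and promises it shares. As in the full-trust model of Prasad et al., providers believe the announced policy. They remain free to release whatever they like.

A policy is *universally truthful* if reporting true costs and following the prompt maximizes each provider's payoff, for every outcome of the RS's randomization and all behavior of the others. Deviations include misreporting and later disobeying.

**Overall Objective:** For $S\subseteq\mathcal K$, let
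$$F(S)=\max_{(\pi_k)_{k\in S}}\Big[\sum_i\max_{k\in S}v_i(\pi_k)-\sum_{k\in S}c_k(\pi_k)\Big],\qquad F(\emptyset)=0.$$
Fix a maximizer $\pi^S$ by a rule depending only on $S$ and its members' costs, and let $C(S)$ be its total cost. Our benchmark is the *first-best surplus* $\mathrm{OPT}=F(\mathcal K)$.

When every feasible path is free, as in Prasad et al., $\mathrm{OPT}$ is the user welfare of an omniscient RS that can place providers at will. It then upper bounds the value of every prompting policy.

## 4 Truthful Joint Prompting Policies

### 4.1 Two Obstacles

Optimal prompting is manipulable, as an example of Dughmi and Ghosh (2010) shows. Take one stage, two providers, two users and no production costs. Item 1 is worth $2$ to the first user only, and item 2 is worth $1$ to the second user only. If both providers can make both items, one of them, say provider 2, expects at most $3/2$. By claiming that it can make only item 1, it obtains $2$ from a welfare-maximizing RS.

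A truthful policy must therefore hold provider 2 to $3/2$ even when its claim is true. If provider 1 then makes item 1 with probability $y$, expected welfare is at most $\min\{3-y,\,5/2+y\}\le 11/4$. Hence no truthful policy guarantees more than $\frac{11}{12}\mathrm{OPT}$.

Paying VCG rewards in audience restores truthfulness but can lose everything. Two identical providers with a single free item each have zero marginal contribution. Neither receives any audience, and $W=0$.

### 4.2 The Committee Policy

Define weights
$$w_m=3\quad(1\le m\le h),\qquad w_m=\frac{3h+3-m}{m}\quad(h<m\le K).$$
All quantities below are computed from reported costs.

1. *Form a committee.* Order the providers uniformly at random. Independently, draw $m$ with probability proportional to $w_m$. The first $m$ providers form the committee $A$, and the rest are *outsiders*.

2. *Prompt the committee.* Let $a_i=\max_{k\in A}v_i(\pi^A_k)$. Assign each slot with $a_i>0$ to one member attaining this maximum, and let $D_k$ be the slots assigned to $k$. Prompt $k$ with $\pi^A_k$ and promise the reward
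$$p_k=c_k(\pi^A_k)+F(A)-F(A\setminus k).$$
To deliver it, give $k$ the slots of $D_k$, *latest stage first*, until their value reaches $p_k$. The last slot used may be fractional.

3. *Prompt the outsiders, in order.* Let $r^k_i$ be the share of slot $i$ still unassigned at $k$'s turn. Prompt $k$ with a path maximizing
$$\sum_i r^k_i\,v_i(\pi)\,\mathbf 1[v_i(\pi)>a_i/2]-c_k(\pi).$$
Give $k$ the remaining share of every slot at which this path exceeds the *bar* $a_i/2$.

4. *Match.* A provider receives its shares as long as it releases the prompted items. From its first departure onward, it receives nothing.

**Theorem 1.** *The committee policy is universally truthful. Every compliant provider receives its promised reward whatever the others do, and a truthful, compliant provider has non-negative payoff. When all providers are truthful and compliant,*
$$\mathbb E[W]\ \ge\ \frac{\mathrm{OPT}}{2+3\ln2}\ \ge\ 0.245\cdot\mathrm{OPT}.$$

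Paying the committee late is what makes enforcement unnecessary. It prevents a member from gaining by claiming an ambitious path, displacing its rivals and then quitting. See Appendix A for the proof.

The policy solves at most $K+1$ full-information planning problems, which are NP-hard in general. We return to this in Sec. 5.

### 4.3 Prompting when Providers Misjudge their Skills

So far, providers know their own abilities. We now consider the infinite-horizon setting of Prasad et al., where they may not.

Utilities are $s\,\sigma(q,j)$ at every stage. Provider $k$ can produce point $j$ at any quality up to its true skill $s_{k,j}$, at a finite private cost $c_{k,j}$ per stage. After visiting a set $J'$ of the $J$ content points, it believes its skill to be $\tilde s_{k,j}(J')$. This belief is correct for $j\in J'$. The RS knows none of these quantities.

Call $j\notin J'$ *incentivizable after $J'$* if
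$$\tilde s_{k,j}(J')\sum_q\sigma(q,j)\ge c_{k,j},$$
that is, if $k$ believes the entire audience would cover its cost. Like Prasad et al., we assume that an unvisited incentivizable point remains so as $J'$ grows. A point is *reachable* for $k$ if it occurs in a sequence of points, each incentivizable after its predecessors. Let $\mathrm{OPT}_{\rm reach}$ be the one-stage first-best surplus, under true skills, when providers are restricted to reachable points.

The *audition policy* has two phases.

1. Give each provider in turn $J$ stages. In each, it may visit any new point and receive the entire audience. The others are prompted to idle and do not observe the audition.
2. Run the committee policy once with $T=1$, restricting each provider to its auditioned points. Repeat the resulting offers at every later stage.

A *myopic* provider maximizes its believed payoff in the current stage and never expects more than the entire audience. When indifferent, it reports truthfully and follows the prompt.

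**Theorem 2.** *With myopic providers, locations and matching under the audition policy are constant after $KJ$ stages, and every location is a best response. Expected welfare per stage is then at least $\mathrm{OPT}_{\rm reach}/(2+3\ln2)$, while no policy attains a one-stage surplus above $\mathrm{OPT}_{\rm reach}$.*

*If providers instead maximize long-run average payoff, it is dominant to audition every point, report truthfully and comply. The welfare guarantee then holds against the unrestricted first best.*

## 5 Polynomial-Time Joint Prompting

We next remove the computational obstacle, in a model that also captures risky exploration within a finite horizon.

**Content Processes:** Each provider controls its own explicitly given, $T$-stage Markov decision process. An *action* $e$, specific to a stage and a state, draws an item and a next state from a known distribution, independently of other providers. States can record experience or a posterior over skills. Action costs $c_k(e)\in[0,\infty]$ are private, and every state has a free idle action.

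In this section, $\mathrm{OPT}$ is the largest expected surplus of an *adaptive* planner that knows all costs and observes all outcomes.

We assume here that prompts are *binding*: a provider that submits a report follows the resulting plan. A policy is *truthful in expectation* if a true report maximizes expected payoff for all reports of the others.

**A Concave Relaxation:** A randomized plan for $k$ is summarized by its occupancy vector $x_k$, which lists the probability of using each action. These vectors form a polytope defined by flow constraints, and each is realized by a randomized Markov plan (Puterman 1994). Actions of infinite cost are fixed at zero.

Let $v_{k,i}$ be the random utility of $k$'s item for slot $i$. Its tail $n_k(i,\theta)=\Pr[v_{k,i}>\theta]$ is linear in $x_k$. Write $n_S=\sum_{k\in S}n_k$ and $u_+=\max\{u,0\}$, and define
$$\varphi(u)=\tfrac12\big(1-(1-u)_+^2\big),\qquad \Phi(x)=\sum_i\int_0^\infty\varphi\big(n_S(i,\theta)\big)\,d\theta,$$
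$$\hat F(S)=\max_{x=(x_k)_{k\in S}}\Big[\Phi(x)-\sum_{k\in S}c_k\cdot x_k\Big].$$
Let $x^S$ be a maximizer, fixed as before, and let $\hat C(S)$ be its cost.

**The Policy:** Order the providers uniformly at random, let $A$ be the first $m$, and run one of two branches.

- *VCG branch.* Outsiders idle, and members independently follow $x^A$. Each slot is provisionally assigned to the member with the highest realized utility, with ties broken by index. Let $U_k$ be $k$'s expected utility from these slots, and put
$$p_k=c_k\cdot x_k^A+\hat F(A)-\hat F(A\setminus k).$$
Member $k$ receives the share $p_k/U_k$ of each such slot (zero if $U_k=0$).

- *Bar branch.* Members idle. For each slot, draw $a_i\ge 0$ with $\Pr[a_i>\theta]=2\varphi(n_A(i,\theta))$, evaluated at $x^A$. Each slot goes to the first outsider whose realized utility exceeds $a_i/2$. In order, each outsider is prompted with a plan for its own process that maximizes its expected payoff, given $a$ and the earlier plans.

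The pair (size, branch) is drawn in proportion to the following weights. For $m\le h$, each branch has weight $4$. For $m>h$, only the VCG branch is used, with weight $2w_m$, plus an additional $h+1$ when $m=K$.

**Theorem 3.** *This policy runs in time polynomial in the size of the (rational) input and is truthful in expectation. Truthful providers have non-negative expected payoff, and under truthful reports*
$$\mathbb E[W]\ \ge\ \frac{\mathrm{OPT}}{7+6\ln2}\ \ge\ 0.089\cdot\mathrm{OPT}.$$

The choice of $\varphi$ matters in two ways. Its derivative $(1-u)_+$ is the union-bound estimate of the chance that no rival is present, so VCG rewards can be paid in audience. It is also piecewise quadratic, so the relaxation can be solved exactly, as truthfulness requires. See Appendix B for the proof.

## 6 Limits of Prompting

With production costs, one might compare against user welfare rather than surplus. Return to the model of Sec. 3. Let $\mathrm{OPT}_\varepsilon$ be the largest user welfare of any paths and matching under which every provider's reward is at least $1+\varepsilon$ times its cost.

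Such a solution has total cost at most $\mathrm{OPT}_\varepsilon/(1+\varepsilon)$, so
$$\mathrm{OPT}\ge\frac{\varepsilon}{1+\varepsilon}\,\mathrm{OPT}_\varepsilon.$$
Our policies therefore obtain $\Omega(\varepsilon)\cdot\mathrm{OPT}_\varepsilon$ for all $\varepsilon\in(0,1]$ simultaneously. Some margin is necessary, and in polynomial time the linear dependence is optimal.

**Theorem 4.** *Let $T=1$.*

*(a) Suppose a policy is truthful in expectation and never prompts an item for a reward below its reported cost. Then it guarantees no positive constant fraction of $\mathrm{OPT}_0$, even with one provider and one user.*

*(b) Let $\varepsilon=1/(4d-1)$ for a sufficiently large integer $d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy that gives every provider non-negative expected payoff guarantees welfare $104\,\varepsilon\cdot\mathrm{OPT}_\varepsilon$, even if it knows all costs.*

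Thus the worst-case guarantee of Theorem 3 against $\mathrm{OPT}_\varepsilon$ is within a constant factor of what a fully informed, polynomial-time RS can achieve. See Appendix C for the proof.

## 7 Concluding Remarks

We have shown that an RS with no money and no prior over its providers can prompt them, in dominant strategies, to deliver user welfare that is a constant fraction of the first-best surplus. Weak competition makes VCG rewards large, and strong competition lets a sample of providers reveal the quality each user can be offered.

Several questions remain. The best ratio for universally truthful policies lies between $0.245$ and $11/12$. We do not know whether a polynomial-time policy can dispense with binding prompts. Theorem 2 handles private beliefs in the long run and Theorem 3 handles shared uncertainty over any horizon, but private beliefs over short horizons remain open. Finally, we have kept the assumption that provider reward equals user utility. Rewards based on clicks or raw exposure would need a different analysis.

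## A Omitted Results and Proofs from Section 4

### A.1 Feasibility and Incentives

**Lemma 5.** *The committee policy is feasible. Moreover, fix the order, $m$, and the reports of all providers other than $k$. There is a function $P_k\ge0$ on paths, independent of $k$'s report, such that:*

*(i) whatever $k$ reports, releasing $\pi$ earns reward at most $P_k(\pi)$;*

*(ii) truthful reporting and compliance earn payoff $\max_\pi[P_k(\pi)-c_k(\pi)]$.*

*Proof.* Costs of providers other than $k$ denote their reports, and $F$ is computed from reports. For $k\in A$, define
$$P_k(\pi_k)=\max_{(\pi_l)_{l\in A\setminus k}}\Big[\sum_i\max_{l\in A}v_i(\pi_l)-\sum_{l\in A\setminus k}c_l(\pi_l)\Big]-F(A\setminus k).$$
This function is non-negative, vanishes on the idle path, and does not depend on $k$'s report. The other paths in $\pi^A$ are optimal given $\pi^A_k$, so
$$p_k=P_k(\pi^A_k)=\sum_ia_i-\sum_{l\in A\setminus k}c_l(\pi_l^A)-F(A\setminus k).$$

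Let $e_k=\sum_{i\in D_k}a_i-p_k$ be the value withheld from $k$. When the other members keep their paths from $\pi^A$, each slot $i\notin D_k$ has value at least $a_i$, whatever $k$ does. Hence
$$P_k(\pi)\ge\sum_{i\in D_k}v_i(\pi)-e_k\qquad\text{for every }\pi.\tag{1}$$
Taking $\pi$ idle gives $e_k\ge0$, so $D_k$ is large enough to pay $p_k$. The sets $D_k$ are disjoint, and outsiders receive only unassigned shares. The policy is therefore feasible.

Suppose $k$ releases a path $\pi$ whose longest common prefix with its prompt has length $t$. Let $D_k^{\le t}$ be the slots of $D_k$ in the first $t$ stages. Because later slots are used first, $k$'s reward is
$$\Big(\sum_{i\in D_k^{\le t}}a_i-e_k\Big)_+\le\Big(\sum_{i\in D_k}v_i(\pi)-e_k\Big)_+\le P_k(\pi),$$
by (1) and $P_k\ge0$. This proves (i). Under a true report, $\pi_k^A$ maximizes $P_k-c_k$, which proves (ii).

For an outsider, take $P_k(\pi)=\sum_ir_i^kv_i(\pi)\mathbf 1[v_i(\pi)>a_i/2]$. Both $a$ and $r^k$ depend only on earlier providers' reports. The reward from releasing $\pi$ is the part of this sum that precedes the first departure from the prompt, giving (i). Step 3 gives (ii). ∎

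### A.2 Welfare

Assume that all providers are truthful and compliant. Let $W_{\rm in}$ and $W_{\rm out}$ be the total rewards of the committee and of the outsiders.

**Lemma 6.** *For $a,b\ge0$ and $r\in[0,1]$,*
$$r\,b\,\mathbf 1[b>a/2]\ \ge\ b-|a-b|-(1-r)a.$$

*Proof.* Let $\beta=\min\{a,b\}\mathbf 1[b>a/2]$. The left side is at least $r\beta\ge\beta-(1-r)a$. If $b>a/2$, then $\beta=\min\{a,b\}\ge b-|a-b|$. Otherwise, $b-|a-b|=2b-a\le0=\beta$. ∎

**Lemma 7.** *For every set $B$ of outsiders,*
$$3W_{\rm out}+W_{\rm in}\ \ge\ F(A)+2F(B)-2F(A\cup B)-C(A)-C(B).$$

*Proof.* Let $b_i=\max_{k\in B}v_i(\pi^B_k)$, and let $r_i$ be the share of slot $i$ left unassigned at the end. Each $k\in B$ could have been prompted with $\pi_k^B$, and $r_i^k\ge r_i$. Every outsider's payoff lies between zero and its reward. Summing over $B$,
$$W_{\rm out}\ge\sum_ir_i\,b_i\,\mathbf 1[b_i>a_i/2]-C(B).$$
A unit share of slot $i$ yields $a_i$ when given to a member, and more than $a_i/2$ when given to an outsider. Thus
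$$\sum_i(1-r_i)a_i\le W_{\rm in}+2W_{\rm out}.$$
Combining these bounds with Lemma 6 and $\sum_ib_i=F(B)+C(B)$ gives
$$3W_{\rm out}+W_{\rm in}\ge F(B)-\|a-b\|_1.\tag{2}$$

Running $\pi^A$ and $\pi^B$ together is feasible for $A\cup B$, so
$$\sum_i\max\{a_i,b_i\}\le F(A\cup B)+C(A)+C(B).$$
Since $|a_i-b_i|=2\max\{a_i,b_i\}-a_i-b_i$,
$$\|a-b\|_1\le2F(A\cup B)-F(A)-F(B)+C(A)+C(B).\tag{3}$$
Substitute (3) into (2). ∎

**Lemma 8.** *Let $0=f_0\le f_1\le\dots\le f_{2h}$ and $\delta_m=f_m-f_{m-1}$. Then*
$$\sum_{m\le h}\big(3f_m-2f_{2m}+2m\delta_m\big)+\sum_{m>h}w_m\,m\,\delta_m\ \ge\ (h+1)f_{2h}.$$
*In addition, $\sum_{m>h}w_m\le3(h+1)\ln2-h$.*

*Proof.* Expand the left side in the non-negative increments $\delta_n$. The number of $m\in\{1,\dots,h\}$ with $2m\ge n$ is $h+1-\lceil n/2\rceil\le h+1-n/2$.

For $n\le h$, the coefficient of $\delta_n$ is therefore at least
$$3(h+1-n)-(2h+2-n)+2n=h+1.$$
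For $n>h$, it is at least $(3h+3-n)-(2h+2-n)=h+1$. The last claim follows from $\sum_{m=h+1}^{2h}1/m\le\ln2$. ∎

*Proof of Theorem 1.* Lemma 5 gives universal truthfulness. It also gives non-negative payoffs, because idling is free. Shares do not depend on what other providers release, so every promise is kept.

Let $f_m$ and $g_m$ be the means of $F(S)$ and $C(S)$ over uniformly random sets $S$ of size $m$. Since $F$ is monotone, $f$ is non-decreasing, and $f_K=\mathrm{OPT}$. Let $W_m$ be expected welfare given committee size $m$.

Deleting a random member from a uniform $m$-set leaves a uniform $(m-1)$-set. Hence
$$\mathbb E[W_{\rm in}\mid m]=\mathbb E\Big[C(A)+\sum_{k\in A}\big(F(A)-F(A\setminus k)\big)\Big]=g_m+m\delta_m.\tag{4}$$
In particular, $W_m\ge m\delta_m$ for all $m$.

For $m\le h$, apply Lemma 7 to the first $m$ outsiders. The sets $A$, $B$ and $A\cup B$ are uniform of sizes $m$, $m$ and $2m$, so
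$$\mathbb E[3W_{\rm out}+W_{\rm in}\mid m]\ge3f_m-2f_{2m}-2g_m.$$
Adding twice (4) cancels the costs:
$$3W_m\ge3f_m-2f_{2m}+2m\delta_m.$$
Lemma 8 now gives $\sum_mw_mW_m\ge(h+1)\mathrm{OPT}$, and
$$\sum_mw_m\le2h+3(h+1)\ln2\le(h+1)(2+3\ln2).$$
Dividing proves the theorem. ∎

### A.3 Mistaken Skill Beliefs

*Proof of Theorem 2.* A myopic provider visits a new point only if its believed reward covers the cost. That point must then be incentivizable after those already visited. Thus, under any policy, the provider visits only reachable points, and one-stage surplus is at most $\mathrm{OPT}_{\rm reach}$.

During its audition, the provider visits a new point whenever one is incentivizable. After $J$ stages, its visited set $J'$ therefore leaves no unvisited point incentivizable. We claim that $J'$ contains every reachable point. Otherwise, some sequence witnessing reachability has a first point outside $J'$. That point is incentivizable after a subset of $J'$, hence after $J'$, a contradiction.

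In Phase 2, each provider knows its true skill at all eligible points. By Lemma 5, truthful reporting and compliance maximize its payoff at every stage. Locations and matching therefore remain fixed, and Theorem 1 gives the welfare bound.

For a provider maximizing long-run average payoff, Phase 1 has zero weight. Its audition is unobserved by the others, so its conduct affects neither their reports nor $P_k$. By Lemma 5(i), its payoff at each later stage is at most the maximum of $P_k-c_k$ over idling and all items it can truly produce. Auditioning every point, reporting truthfully and complying attains this maximum. When all providers do so, Theorem 1 applies with no restriction on points. ∎

## B Omitted Results and Proofs from Section 5

We write $\int$ for $\sum_i\int_0^\infty d\theta$ and suppress the arguments $(i,\theta)$. The function $\varphi$ is concave and non-decreasing, with $\varphi'(u)=(1-u)_+$ and $\varphi(u)\le u$. Also, $2\varphi$ takes values in $[0,1]$ and $\varphi(0)=0$, so the bar distributions are well defined.

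**Lemma 9.** *In the VCG branch, $0\le p_k\le U_k$.*

*Proof.* Providers can idle, so $\hat F$ is monotone and $p_k\ge0$. Dropping $k$ from $x^A$ leaves a feasible solution $x^A_{-k}$ for $A\setminus k$. Therefore
$$p_k\le\Phi(x^A)-\Phi(x^A_{-k})\le\int n_k\,(1-n_{A\setminus k})_+\le\int n_k\prod_{l\in A\setminus k}(1-n_l),$$
using concavity and then the union bound. By independence, the last expression equals $\mathbb E\sum_i(v_{k,i}-\max_{l\in A\setminus k}v_{l,i})_+$, where an empty maximum is zero. This is at most $U_k$. ∎

**Lemma 10.** $\mathrm{OPT}\le2\hat F(\mathcal K)+\hat C(\mathcal K)$.

*Proof.* Let $n$ be the total tail under $x^{\mathcal K}$, and let $G=(1-n)_+$. The action probabilities of an optimal adaptive planner satisfy each provider's flow constraints. They thus form a feasible solution of the relaxation, with some total tail $n^*$ and cost $C^*$. First-order optimality of $x^{\mathcal K}$ gives
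$$\int Gn^*-C^*\le\int Gn-\hat C(\mathcal K).$$
Whatever correlations the planner creates,
$$\Pr[\max_kv_{k,i}>\theta]\le\min\{1,n^*\}\le1-G+Gn^*.$$
Integrating and subtracting $C^*$ yields
$$\mathrm{OPT}\le\int(1-G+Gn)-\hat C(\mathcal K).$$
Finally, $1-G+Gn=2\varphi(n)$ and $\Phi(x^{\mathcal K})=\hat F(\mathcal K)+\hat C(\mathcal K)$. ∎

**Lemma 11.** *Fix the order, $m$, and a set $B$ of outsiders. In the bar branch,*
$$2\,\mathbb E[W]\ge\hat F(A)+2\hat F(B)-2\hat F(A\cup B)-\hat C(A)-\hat C(B).$$

*Proof.* Evaluate $n_A$ at $x^A$ and $n_B$ at $x^B$. For the analysis, draw a vector $b\ge0$ independently of $a$, with $\Pr[b_i>\theta]=2\varphi(n_B(i,\theta))$.

For a non-negative random variable $v$ and $\tau\ge0$,
$$\mathbb E\big[v\mathbf 1[v>\tau]\big]=\tau\Pr[v>\tau]+\int_\tau^\infty\Pr[v>\theta]\,d\theta.$$
Since $n_B\ge\varphi(n_B)$, the plans $x^B$ satisfy
$$\sum_{k\in B}\mathbb E\big[v_{k,i}\mathbf 1[v_{k,i}>\tau]\big]\ge\tfrac12\,\mathbb E\big[b_i\mathbf 1[b_i>\tau]\big].\tag{5}$$

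Condition on $a$, and let $W(a)$ be expected welfare. Let $r_i^k$ be the probability that no outsider before $k$ exceeds the bar at $i$. Let $r_i\le r_i^k$ be the probability that no outsider does. By independence, any plan for $k$ has expected reward
$$\sum_ir_i^k\,\mathbb E\big[v_{k,i}\mathbf 1[v_{k,i}>a_i/2]\big].\tag{6}$$
Each $k\in B$ could have been prompted with $x_k^B$, and each outsider's expected payoff lies between zero and its expected reward. By (5) and (6),
$$W(a)\ge\tfrac12\sum_ir_i\,\mathbb E_b\big[b_i\mathbf 1[b_i>a_i/2]\big]-\hat C(B).$$
Every assigned slot yields more than its bar, so also $W(a)\ge\frac12\sum_i(1-r_i)a_i$.

Add these two inequalities and apply Lemma 6. Using $\mathbb E\sum_ib_i=2\hat F(B)+2\hat C(B)$ and averaging over $a$,
$$2\,\mathbb E[W]\ge\hat F(B)-\tfrac12\,\mathbb E\|a-b\|_1.\tag{7}$$

For $u,u'\ge0$, we have $(1-u)_+(1-u')_+\ge(1-u-u')_+$. Independence of $a$ and $b$ therefore gives
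$$\Pr[\max\{a_i,b_i\}>\theta]=1-(1-n_A)_+^2(1-n_B)_+^2\le2\varphi(n_A+n_B).$$
Hence
$$\tfrac12\,\mathbb E\sum_i\max\{a_i,b_i\}\le\Phi(x^A,x^B)\le\hat F(A\cup B)+\hat C(A)+\hat C(B).$$
As in (3), it follows that
$$\tfrac12\,\mathbb E\|a-b\|_1\le2\hat F(A\cup B)-\hat F(A)-\hat F(B)+\hat C(A)+\hat C(B).$$
Substitute this into (7). ∎

*Proof of Theorem 3.* We begin with incentives. By Lemma 9, the VCG branch is feasible and gives member $k$ expected reward exactly $p_k$. Its expected payoff is
$$\Phi(x^A)-\sum_{l\in A}c_l\cdot x^A_l-\hat F(A\setminus k),$$
with its own true cost and the others' reported costs. The last term does not depend on $k$'s report. A true report makes the RS maximize the remaining terms, and gives payoff $\hat F(A)-\hat F(A\setminus k)\ge0$.

In the bar branch, the reward function (6) does not depend on the outsider's report. A true report obtains the best plan against it, and idling guarantees zero. In both branches, providers told to idle receive zero whatever they report.

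Next consider running time. For each slot, the tails are constant between consecutive utility values, and $\varphi(u)=\max_{0\le y\le u}(y-y^2/2)$. Introducing one variable $y$ per slot and interval makes $\hat F(S)$ a convex quadratic program of polynomial size. A feasible, bounded convex quadratic program with rational data can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980), and at most $K+1$ are needed.

Each $U_k$ is a sum of polynomially many products of known quantities. Each outsider's plan is found by backward induction and can be taken deterministic. The numbers $r_i^k$ are thus products of at most $K$ rationals of polynomial length. As usual, we count a draw from an explicit rational distribution as one step.

For welfare, define $f_m$, $g_m$ and $\delta_m$ as in Appendix A, using $\hat F$ and $\hat C$. Let $W_m^{\rm vcg}$ and $W_m^{\rm bar}$ be expected welfare in the two branches. As in (4),
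$$W_m^{\rm vcg}=g_m+m\delta_m.$$
For $m\le h$, applying Lemma 11 to the first $m$ outsiders gives $2W_m^{\rm bar}\ge3f_m-2f_{2m}-2g_m$. Thus
$$4W_m^{\rm bar}+4W_m^{\rm vcg}\ge2\big(3f_m-2f_{2m}+2m\delta_m\big).$$
The additional weight at $m=K$ contributes at least $(h+1)g_K$. By Lemmas 8 and 10, the weighted sum of welfare over all branches is at least
$$(h+1)(2f_K+g_K)\ge(h+1)\mathrm{OPT}.$$
The total weight is at most
$$8h+2\big(3(h+1)\ln2-h\big)+h+1\le(h+1)(7+6\ln2).$$
Dividing proves the theorem. ∎

## C Omitted Proofs from Section 6

*Proof of Theorem 4(a).* Let $n\ge2$ and $\eta=1/n$. There are $n$ items, and item $l$ has utility $n^l$. (Utilities and costs can be rescaled together into $[0,1]$.) Define $c^*(l)=n^l-\eta^l$ and, for $1\le j\le n$,
$$c^j(l)=\begin{cases}c^*(l)&l<j,\\ n^l-\eta^l/2&l=j,\\ n^l+\eta^l&l>j.\end{cases}$$
Let $x_l(c)$ be the probability that report $c$ is prompted with item $l$. Suppose the policy guarantees $\alpha\cdot\mathrm{OPT}_0$.

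For $c^j$, items above $j$ cost more than they can earn and are never prompted, while $\mathrm{OPT}_0=n^j$. Expected welfare is at most $x_j(c^j)n^j+n^{j-1}$, so $x_j(c^j)\ge\alpha-\eta$.

Adding the two incentive constraints between $c^*$ and $c^j$ gives
$$0\le\big(x(c^*)-x(c^j)\big)\cdot(c^j-c^*)\le\big(x_j(c^*)-x_j(c^j)\big)\frac{\eta^j}{2}+2\eta^{j+1}.$$
Hence $x_j(c^*)\ge\alpha-5\eta$ for every $j$. These probabilities sum to at most one, so $\alpha\le6/n$. Since $n$ is arbitrary, the claim follows. ∎

*Proof of Theorem 4(b).* We use Theorem 1.1 of Lee, Svensson and Thiery (2024): unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\gamma>0$ and all sufficiently large $d$, maximum $d$-dimensional matching has no polynomial-time approximation within a factor $d/(12+\gamma)$.

Given an instance with maximum matching size $\nu$, create a user for each vertex and a provider for each hyperedge. The provider can make a single item, worth $1$ to each of its $d$ users and $0$ to all others, at cost $d-1/4$. Since $(1+\varepsilon)(d-1/4)=d$, we have $\mathrm{OPT}_\varepsilon\ge d\nu$.

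Run the policy. Let $N$ be the number of providers that produce, and let $N'$ be the number whose reward exceeds $d-1/2$. Each of the latter holds more than half of each of its users, so their hyperedges form a matching. Non-negative expected payoffs imply
$$(d-\tfrac14)\,\mathbb E[N]\le\mathbb E[W]\le(d-\tfrac12)\,\mathbb E[N]+\tfrac12\,\mathbb E[N'].$$
Thus $\mathbb E[N']\ge\mathbb E[N]/2\ge\mathbb E[W]/(2d)$.

If $\mathbb E[W]\ge104\,\varepsilon\cdot\mathrm{OPT}_\varepsilon$, then $\mathbb E[N']\ge52\,\varepsilon\nu\ge13\nu/d$. Because $N'\le\nu$, a single run gives $N'\ge12.5\,\nu/d$ with probability at least $1/(2d)$. Repeating the policy and keeping the largest matching yields a $(d/12.5)$-approximation with high probability, contradicting the cited hardness result. ∎
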